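\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,makecell,natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bv}{\boldsymbol{v}}

\title{Centralized Group Equitability with Heterogeneous Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in fixed groups share a set of indivisible items, and a centralized allocator with an additive valuation wants all groups to receive about the same value per member. For additive agents, Wang et al.\ showed that \emph{envy-freeness up to one item} (EF1) is compatible with \emph{centralized group equitability up to one item} (CGEQ1) if the agents are identical, if the agents and the allocator rank the items alike, or if the allocator is binary. We extend all three results. An EF1+CGEQ1 allocation can be computed in polynomial time if only the agents share a ranking, if there are two groups and each has its own ranking, or if the allocator uses any two item values.

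We also prove two guarantees that restrict neither the agents' rankings nor the allocator's item values. For additive agents in $k\ge2$ groups, we compute in polynomial time a CGEQ1 allocation that is EF1 within groups, EF2 toward all but at most $k-2$ agents, and EF3 overall. For monotone agents whose number $n$ is a prime power, we show that EF1 and CGEQ1 can both be met if at most $4n-3$ items stay unallocated. Whether every additive instance has a complete EF1+CGEQ1 allocation remains open.
\end{abstract}

\section{Introduction}

When a university hands out equipment, two kinds of comparison take place. Researchers compare their own bundles with those of their colleagues, according to personal needs. The administration compares departments, according to the money spent per head. \citet{wang2026} modeled this situation by adding predefined groups to the setting of fair division with an allocator's preference \citep{bu2023}. They asked for an allocation that is envy-free up to one item (EF1) for the agents and centralized group equitable up to one item (CGEQ1) for the allocator.

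\medskip\noindent
\textbf{Known Cases.}
For additive valuations, \citet{wang2026} found such allocations in three cases: all agents have the same valuation; the agents and the allocator have the same ranking of the items; or the allocator values every item at $0$ or $1$. They left open both general additive valuations and valuations beyond additive.

\medskip\noindent
\textbf{Our Study: Heterogeneous Agents.}
We allow the agents to disagree with one another and with a non-binary allocator. It is known that an EF1 allocation can keep the allocator's values for \emph{individual} bundles within one item of each other \citep{biswas2018,bu2023,barman2025}. These errors can add up, however, to one item per member of a group, whereas CGEQ1 tolerates one item for the whole group. Identical agents can cancel the errors by trading bundles. Heterogeneous agents cannot, since a trade may create envy of arbitrarily many items.

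\begin{table}[tb]
\centering\small
\begin{tabular}{llll}
\toprule
Allocator & Agents & Guarantee besides CGEQ1 & Result\\
\midrule
Additive & Additive & \makecell[l]{EF3; EF1 within groups;\\ EF2 toward all but $k-2$ agents} & Thm \ref{thm:additive} (poly time)\\
\midrule
Additive & Additive, one ranking & EF1 & Thm \ref{thm:ordered}(a) (poly time)\\
\midrule
Additive & \makecell[l]{Additive, two groups,\\ one ranking per group} & EF1 & Thm \ref{thm:ordered}(b) (poly time)\\
\midrule
Bivalued & Additive & EF1 & Thm \ref{thm:bivalued} (poly time)\\
\midrule
Additive & \makecell[l]{Monotone,\\ $n$ a prime power} & \makecell[l]{EF1, with at most $4n-3$\\ items unallocated} & Thm \ref{thm:monotone} (existence)\\
\bottomrule
\end{tabular}
\caption{Guarantees for $n$ agents in $k\ge 2$ groups. The first four allocate every item.}
\label{tab:results}
\end{table}

\subsection{Our Contribution}

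We keep CGEQ1 exact throughout and ask the following.
\begin{quote}
\emph{How much individual fairness is compatible with CGEQ1 when the agents disagree?}
\end{quote}
Table~\ref{tab:results} lists our answers.
\begin{itemize}
\item For arbitrary additive valuations, the \textbf{Reserve-and-Refill Algorithm} returns a CGEQ1 allocation in which any envy disappears after removing three items (EF3). One item suffices within a group, and two suffice toward all but at most $k-2$ agents, where $k$ is the number of groups. Two groups therefore always admit EF2+CGEQ1. To our knowledge, no constant bound was previously known.
\item EF1+CGEQ1 allocations exist when additive agents share a ranking, whatever the allocator's ranking is. This contains Theorems 1 and 2 of \citet{wang2026}. With two groups, the \textbf{Swap-and-Split Algorithm} allows three unrelated rankings, one for each group and one for the allocator.
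\item For arbitrary additive agents, EF1+CGEQ1 allocations exist when the allocator uses any two item values. This contains Theorem 3 of \citet{wang2026}.
\item For arbitrary monotone agents whose number $n$ is a prime power, EF1 and CGEQ1 can both be met while leaving at most $4n-3$ items unallocated, however many items there are. We offer each agent two bundles, one below and one above a common allocator value, such that \emph{every} choice among the offers is EF1.
\end{itemize}
The results for a single ranking and for two item values are short combinations of known tools. The other three need new arguments. We do not settle the existence of complete EF1+CGEQ1 allocations for all additive instances.

Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:additive}--\ref{sec:monotone} prove the results in the order above, and Section~\ref{sec:conclusion} lists open problems.

\subsection{Related Work}

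\noindent
\textbf{Fairness for the Agents and the Allocator.}
The closest work is that of \citet{wang2026}, whose model we use and whose way of assigning bundles to groups reappears as Lemma~\ref{lem:assign}. When all groups are singletons, \citet{bu2023} obtained EF1 for both sides. \citet{barman2025} derived that result from the algorithm of \citet{biswas2018}, which is also our subroutine in Section~\ref{sec:additive}. They further used bipartite edge coloring to balance two rankings at once, as we do in Section~\ref{sec:ordered}. These results compare individual bundles only.

\medskip\noindent
\textbf{Group Fairness.}
CGEQ1 is weighted EF1 \citep{chakraborty2021} for a common valuation, with group sizes as weights. \citet{scarlett2023} and \citet{deligkas2026} combine individual and group fairness when the value of a group is derived from the valuations of its members. Here the allocator's valuation is independent of theirs.

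\medskip\noindent
\textbf{Topological Methods.}
\citet{jojic2021} combined envy-freeness with the equal division of a measure for a divisible resource and a prime-power number of agents. \citet{cookson2026} proved that balanced EF1 allocations exist for a prime-power number of monotone agents. They use continuous \emph{virtual valuations}, a device that also appears in \citet{bilo2022}, and round each fractional bundle in a way that depends on its owner. Section~\ref{sec:monotone} follows this scheme. Its new ingredient is a virtual valuation that permits rounding to either side of a prescribed allocator value. Leaving a bounded number of items unallocated is an established relaxation \citep{chaudhury2021}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

There is a set $\cO$ of $m$ items. The agents $[n]=\{1,\dots,n\}$ form $k\ge2$ disjoint nonempty groups $G_1,\dots,G_k$ of sizes $w_p=|G_p|$. Agent $i$ has a valuation $v_i:2^{\cO}\to\R_{\ge0}$, and the allocator has an additive valuation $u:2^{\cO}\to\R_{\ge0}$. The $v_i$ are additive, except in Section~\ref{sec:monotone}. We number the items so that $u(o_1)\ge\dots\ge u(o_m)$.

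An \emph{allocation} $(A_1,\dots,A_n)$ is a partition of $\cO$. In a \emph{partial allocation} the bundles are disjoint but need not cover $\cO$. We write $O_p=\bigcup_{i\in G_p}A_i$ and call $u(O_p)/w_p$ the \emph{level} of $G_p$. For a valuation $f$, let
\[
f^-(S)=\min\{f(S\setminus C): C\subseteq S,\ |C|\le1\}.
\]
A \emph{dummy} item is worth zero to all agents and to the allocator. Deleting dummies preserves all the properties below.

\subsection{Fairness Notions}

\begin{definition}[EF$c$]
Agent $i$ is EF$c$ toward agent $j$ if $v_i(A_i)\ge v_i(A_j\setminus C)$ for some $C\subseteq A_j$ with $|C|\le c$. A (partial) allocation is EF$c$ if this holds for all $i$ and $j$.
\end{definition}

\begin{definition}[CGEQ1; \citealp{wang2026}]
A (partial) allocation is CGEQ1 if $u(O_p)/w_p\ge u^-(O_q)/w_q$ for all $p,q\in[k]$.
\end{definition}

To prove CGEQ1 it is enough to find a number $\lambda$ with
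\begin{equation}\label{eq:window}
u^-(O_p)\le w_p\lambda\le u(O_p)\qquad\text{for all }p\in[k].
\end{equation}
In \emph{round-robin}, additive agents take turns, in a fixed cyclic order, picking a favorite remaining item. We use the standard fact that each agent is then EF1 toward everyone and does not envy anyone later in the order.

\section{Additive Valuations}\label{sec:additive}

In this section all valuations are arbitrary additive functions. Our algorithm reserves the allocator's $s$ best items, divides the other items into EF1 bundles called \emph{cores}, and uses the reserve to lift the poorest groups. A reserve that is too small cannot correct the imbalance between the cores, while one that is too large may force several reserved items on many agents. We take the first $s$ that passes a simple test. The cores for $s-1$ and $s$ may be unrelated, but the failure at $s-1$ still bounds the total value of the items, and this is all we need.

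Extend the list of items by dummies $o_{m+1},o_{m+2},\dots$, and let
\[
\sigma_j=\sum_{t\ge0}u(o_{j+tn})\qquad(j\ge1).
\]
Then $\sigma_1\ge\sigma_2\ge\cdots$ and $\sigma_j=u(o_j)+\sigma_{j+n}$. For $0\le s\le n$, the \emph{$s$-batches} are the sets $\{o_{s+tn+1},\dots,o_{s+(t+1)n}\}$ with $0\le t<\lceil m/n\rceil$. Together with the reserve $\{o_1,\dots,o_s\}$, they cover $\cO$.

\begin{theorem}\label{thm:additive}
For additive valuations and $k\ge2$ groups, Algorithm~\ref{alg:refill} computes in polynomial time a CGEQ1 allocation such that
\begin{enumerate}
\item[(i)] every agent is EF1 toward every member of her own group;
\item[(ii)] there is a set $D$ of at most $k-2$ agents such that every agent is EF2 toward all agents outside $D$ and EF3 toward those in $D$.
\end{enumerate}
In particular, the allocation is EF2+CGEQ1 when $k=2$.
\end{theorem}

\begin{algorithm}[tb]
\caption{Reserve-and-Refill}\label{alg:refill}
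\KwIn{An instance with additive valuations}
\KwOut{An allocation as in Theorem~\ref{thm:additive}}
\For{$s=0,1,\dots,n$}{
 Apply Lemma~\ref{lem:bb} to the $s$-batches to obtain cores $K_1,\dots,K_n$\;
 $O_p\gets\bigcup_{i\in G_p}K_i$ for every $p\in[k]$\;
 \For{$j=s,s-1,\dots,1$}{
  Add $o_j$ to $O_p$ for a group $G_p$ of minimum level\;
 }
 \lIf{every group has level at least $\sigma_{s+1}$}{leave the loop}
}
Order the agents so that $i$ precedes $j$ whenever $v_i(K_j)>v_i(K_i)$\;
In each group, divide its reserved items by round-robin in this order\;
\Return the bundles formed by each agent's core and reserved items, without dummies\;
\end{algorithm}

The cores come from the following known result.

\begin{lemma}[\citealp{biswas2018}]\label{lem:bb}
Given $n$ additive agents and disjoint batches of $n$ items each, one can compute in polynomial time an EF1 allocation of these items that gives every agent exactly one item from each batch and has no envy cycle.
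\end{lemma}

Envy cycles can always be removed by passing whole bundles along them \citep{lipton2004}, which preserves the other properties. Thus the order used by the algorithm exists.

Summing the smallest and the largest values of the $s$-batches shows that, in iteration $s$,
\begin{equation}\label{eq:core}
\sigma_{s+n}\le u(K_i)\le\sigma_{s+1}\qquad\text{for all }i\in[n].
\end{equation}
For $s\ge1$, each reserved item is worth at least $u(o_s)$ to the allocator. Hence
\begin{equation}\label{eq:full}
\text{a group $G_p$ holding $w_p$ reserved items has level at least }\sigma_{s+n}+u(o_s)=\sigma_s.
\end{equation}
Let $\lambda_s$ be the minimum level at the end of iteration $s$. A group that received a reserved item had level at most $\lambda_s$ just before its last one, since the minimum level never falls. Any other group has level at most $\sigma_{s+1}$ by \eqref{eq:core}. At the end of iteration $s$ we therefore have
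\begin{equation}\label{eq:upper}
u^-(O_p)\le w_p\max\{\lambda_s,\sigma_{s+1}\}\qquad\text{for all }p\in[k].
\end{equation}

\begin{lemma}\label{lem:stop}
Some iteration passes the test, and the returned allocation is CGEQ1.
\end{lemma}
\begin{proof}
Suppose that iteration $n$ is reached and fails. Throughout this iteration the minimum level is below $\sigma_{n+1}\le\sigma_n$. By \eqref{eq:full}, no group $G_p$ receives more than $w_p$ reserved items. There are $n$ reserved items, so each $G_p$ receives exactly $w_p$. Then \eqref{eq:full} puts every level at $\sigma_n$ or above, a contradiction.

In the iteration that passes, $\lambda_s\ge\sigma_{s+1}$. So \eqref{eq:upper} gives \eqref{eq:window} with $\lambda=\lambda_s$.
\end{proof}

\begin{lemma}\label{lem:count}
There are integers $0\le\ell_p\le w_p$ with $\sum_p\ell_p\le k-2$ such that, in the last iteration, each group $G_p$ receives at most $w_p+\ell_p$ reserved items.
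\end{lemma}
\begin{proof}
Let $s$ be the last iteration. We may assume $s\ge1$. Call a reserved item \emph{early} if the minimum level is below $\sigma_s$ just before it is handed out, and \emph{late} otherwise. By \eqref{eq:full}, $G_p$ receives at most $w_p$ early items. Let $\ell_p$ be its number of late items, and let $\ell=\sum_p\ell_p$. We may assume $\ell\ge1$.

The late items come last, so they are $o_\ell,\dots,o_1$. All levels are at least $\sigma_s$ before they are handed out, and thus
\[
u(\cO)-\sum_{j=1}^{\ell}u(o_j)\ge n\sigma_s.
\]
Now consider the end of iteration $s-1$. It failed, so $\lambda_{s-1}<\sigma_s$. One group therefore satisfied $u(O_p)<w_p\sigma_s$, and by \eqref{eq:upper} each of the other $k-1$ groups satisfied $u^-(O_q)\le w_q\sigma_s$. These inequalities omit at most $k-1$ items in total. Adding them gives
\[
u(\cO)-\sum_{j=1}^{k-1}u(o_j)<n\sigma_s.
\]
Comparing the two displays yields $\ell\le k-2$ and $u(o_{\ell+1})>0$. In particular, $y:=u(o_\ell)>0$.

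We return to iteration $s$ to show $\ell_p\le w_p$. Early items are worth at most $y$, and late items at least $y$. Since $\ell<k$, some group $G_q$ receives no late item. If it receives an early item, its level is below $\sigma_s$ before the last such item. Otherwise its level stays at most $\sigma_{s+1}$. In both cases its level always remains below $\sigma_s+y$. A group $G_p$ holding $w_p$ late items has level at least $\sigma_s+y$, so it is never chosen again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Lemma~\ref{lem:stop} gives CGEQ1. By Lemma~\ref{lem:count}, round-robin gives each member of $G_p$ at most two reserved items, and gives two to at most $\ell_p$ members. Let $D$ be the set of agents who get two, so that $|D|\le k-2$. For all $i,j$ we have $v_i(A_i)\ge v_i(K_i)\ge v_i^-(K_j)$. Removing the reserved items of $j$ and at most one item of $K_j$ thus ends the envy of $i$, which proves (ii).

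Let $i$ and $j$ belong to the same group. If $i$ precedes $j$, then $i$ does not envy the reserved items of $j$ and is EF1 on the cores. If $j$ precedes $i$, then $i$ does not envy the core of $j$ and is EF1 on the reserved items. Additivity gives (i) in both cases. Finally, there are at most $n+1$ iterations, each of which takes polynomial time.
\end{proof}

\section{Ordered Valuations}\label{sec:ordered}

We now turn to exact EF1. A set of agents \emph{shares a ranking} if the items can be listed so that each of these agents values them in non-increasing order. Nothing is assumed about the allocator's ranking.

\begin{theorem}\label{thm:ordered}
For additive valuations, an EF1+CGEQ1 allocation exists and can be computed in polynomial time if
\begin{enumerate}
\item[(a)] all agents share a ranking; or
\item[(b)] there are two groups, and the members of each group share a ranking, which may differ between the groups.
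\end{enumerate}
\end{theorem}

Add dummies, ranked last, so that $m=nT$. The \emph{tiers} of a ranking are its $T$ consecutive blocks of $n$ items. For additive $f\ge 0$ and bundles $A=\{a_1,\dots,a_T\}$ and $B=\{b_1,\dots,b_T\}$,
\begin{equation}\label{eq:shift}
f(a_t)\ge f(b_{t+1})\text{ for all }t<T\quad\Longrightarrow\quad f(A)\ge f^-(B).
\end{equation}
This applies whenever both bundles have one item in each tier of a ranking that $f$ follows.

The first lemma below is the construction of \citet[Theorem 3]{barman2025}. The second is in essence Lemma 2 of \citet{wang2026}. We include short proofs.

\begin{lemma}\label{lem:konig}
Given two partitions of a set into $T$ parts of size $c$, one can split the set in polynomial time into $c$ bundles, each with exactly one item in every part of both partitions.
\end{lemma}
\begin{proof}
View the parts as vertices and each item as an edge between its two parts. This bipartite multigraph is $c$-regular, so by K\H{o}nig's theorem it splits into $c$ perfect matchings.
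\end{proof}

\begin{lemma}\label{lem:assign}
Let $B_1,\dots,B_n$ partition $\cO$, with $u(B_i)\ge u^-(B_j)$ for all $i,j$. Using only the group sizes and the numbers $u(B_j)$, one can assign in polynomial time $w_p$ bundles to each group $G_p$ so that CGEQ1 holds.
\end{lemma}
\begin{proof}
Sort the $n$ pairs $(p,t)$ with $0\le t<w_p$ by non-decreasing $t/w_p$. Match them, in this order, to the bundles sorted by non-increasing $u$. The bundle matched to $(p,t)$ goes to $G_p$, and we call its value $b_{p,t}$. Let $b_{p,w_p}=u^-(B)$, where $B$ is matched to $(p,0)$; this number is at most the value of every bundle. For $x\in[0,1)$ we have $\lfloor xw_p\rfloor/w_p\le x<(\lfloor xw_q\rfloor+1)/w_q$. Therefore
\[
\frac{u(O_p)}{w_p}=\int_0^1 b_{p,\lfloor xw_p\rfloor}\,dx\ge\int_0^1 b_{q,\lfloor xw_q\rfloor+1}\,dx\ge\frac{u^-(O_q)}{w_q}.\qedhere
\]
\end{proof}

In part (b) there are three rankings, and Lemma~\ref{lem:konig} handles only two. We use it for the two groups and satisfy the allocator by moving through EF1 allocations, one swap between the groups at a time. Let $P_1,\dots,P_T$ and $Q_1,\dots,Q_T$ be the tiers of $G_1$ and $G_2$, best first, and write $P_{\le t}=P_1\cup\dots\cup P_t$. Call $S\subseteq\cO$ \emph{admissible} if
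\[
|S\cap Q_t|=w_1\quad\text{and}\quad|S\cap P_{\le t}|\ge tw_1\qquad\text{for all }t\in[T].
\]

\begin{algorithm}[tb]
\caption{Swap-and-Split}\label{alg:swap}
\KwIn{An additive instance with two groups, each sharing a ranking}
\KwOut{An EF1+CGEQ1 allocation}
Build the sequence of admissible sets in Lemma~\ref{lem:walk}\;
Find a set $S$ in it for which $O_1=S$ and $O_2=\cO\setminus S$ satisfy CGEQ1\;
\Return the allocation that Lemma~\ref{lem:split} gives for $S$, without dummies\;
\end{algorithm}

\begin{lemma}\label{lem:split}
For every admissible $S$, an EF1 allocation with $O_1=S$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Let $O_1=S$ and $O_2=\cO\setminus S$, so that $|O_p\cap Q_t|=w_p$. For both $p=1$ and $p=2$, cut $O_p$ into consecutive blocks $O_p^1,\dots,O_p^T$ of size $w_p$ along the ranking of $G_1$. By Lemma~\ref{lem:konig}, we can divide $O_p$ among $G_p$ so that every member has one item in each $O_p^t$ and one in each $Q_t$.

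By \eqref{eq:shift}, the members of $G_2$ are EF1 toward everyone, and the members of $G_1$ are EF1 toward each other. The set $P_{\le t}$ contains at least $tw_1$ items of $O_1$, and hence at most $tw_2$ items of $O_2$. So for $t<T$ it contains $O_1^t$ and is disjoint from $O_2^{t+1}$. Thus $G_1$ ranks every item of $O_1^t$ above every item of $O_2^{t+1}$. By \eqref{eq:shift}, its members are also EF1 toward those of $G_2$.
\end{proof}

\begin{lemma}\label{lem:walk}
One can compute in polynomial time admissible sets $S_0,\dots,S_d$ such that $u(S_0)\le w_1u(\cO)/n\le u(S_d)$ and each set arises from the previous one by replacing one item.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:konig} to the tiers $P_t$ and $Q_t$. Among the resulting $n$ perfect matchings, let $S^-$ be the union of the $w_1$ least valuable under $u$, and $S^+$ the union of the $w_1$ most valuable. Then $u(S^-)\le w_1u(\cO)/n\le u(S^+)$, and both sets have exactly $w_1$ items in every tier. We transform $S^-$ into $S^+$.

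Direct the edges of $S^-\setminus S^+$ from their $P$-end to their $Q$-end, and those of $S^+\setminus S^-$ the other way. Every vertex has equal in-degree and out-degree, so these edges split into simple directed cycles. We process one cycle at a time. List its edges as $e_1,f_1,\dots,e_h,f_h$, starting from the vertex $P_{t^*}$ of \emph{largest} index on the cycle. For $j=1,\dots,h$, replace $e_j$ by $f_j$.

The items $e_j$ and $f_j$ lie in the same $Q$-tier, so the counts in these tiers never change. After step $j<h$, the current set has $w_1-1$ items in $P_{t^*}$, has $w_1+1$ items in one tier $P_t$ with $t<t^*$, and has $w_1$ items in every other $P$-tier. It is therefore admissible. After step $h$, all counts are again $w_1$. When every cycle has been processed, the current set is $S^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ordered}]
(a) Apply Lemma~\ref{lem:konig} to the tiers of the agents and the tiers of the allocator. By \eqref{eq:shift}, the bundles satisfy the hypothesis of Lemma~\ref{lem:assign}, and every way of giving one to each agent is EF1. We assign them as that lemma prescribes.

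(b) By Lemma~\ref{lem:split}, it suffices to show that Algorithm~\ref{alg:swap} finds a set. If $u(S_0)=w_1u(\cO)/n$, then $S_0$ gives equal levels. Otherwise there are consecutive sets $S$ and $S'=(S\setminus\{e\})\cup\{f\}$ with $u(S)<w_1u(\cO)/n\le u(S')$. The level of $G_1$ is below that of $G_2$ under $S$, and at least that of $G_2$ under $S'$. So only one inequality of CGEQ1 needs checking for each set. Removing $f$ shows that
\[
u^-(\cO\setminus S)\le u(\cO\setminus S')\qquad\text{and}\qquad u^-(S')\le u(S).
\]
If $u(S)/w_1\ge u(\cO\setminus S')/w_2$, the first bound gives CGEQ1 for $S$. If not, the second gives it for $S'$.
\end{proof}

\section{Bivalued Allocator Valuations}\label{sec:bivalued}

For a binary allocator, \citet{wang2026} run round-robin in opposite directions on the two classes of items, a device also used by \citet{aziz2022}. Combined with Lemma~\ref{lem:assign}, it covers any two values.

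\begin{theorem}\label{thm:bivalued}
If all valuations are additive and $u(o)$ takes at most two values, an EF1+CGEQ1 allocation exists and can be computed in polynomial time.
\end{theorem}
\begin{proof}
Split $\cO$ into two classes on each of which $u$ is constant. Place the agents in seats $1,\dots,n$. Run round-robin on the first class in the order $1,\dots,n$, and on the second in the order $n,\dots,1$. Of any two agents, each precedes the other in one of the runs. She has no envy on that class and is EF1 on the other, so the outcome is EF1 for every seating.

The number of items of each class in the bundle $B_j$ of seat $j$ does not depend on the seating, and neither does $u(B_j)$. Compared with any $B_i$, the bundle $B_j$ has no more items of one class and at most one more item of the other. Hence $u(B_i)\ge u^-(B_j)$. We can therefore use Lemma~\ref{lem:assign} to assign seats to groups before any item is picked, and the outcome is CGEQ1.
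\end{proof}

\section{Monotone Valuations}\label{sec:monotone}

In this section the agents need only be \emph{monotone}: $v_i(S)\le v_i(S')$ whenever $S\subseteq S'$. The allocator is still additive.

\begin{theorem}\label{thm:monotone}
Let $n$ be a prime power. For monotone agents, an additive allocator and any groups, there is an EF1+CGEQ1 partial allocation that leaves at most $4n-3$ items unallocated.
\end{theorem}

We first find fractional bundles of a common allocator value $\lambda$ that are envy-free for suitable virtual valuations. We then round each of them down or up, as its owner's group requires.

Fix $\lambda\in(0,u(\cO))$ different from $u(S)$ for every $S\subseteq\cO$. Call a bundle \emph{low} if its allocator value is below $\lambda$, and \emph{high} otherwise. Identify bundles with the vertices of the cube $[0,1]^{\cO}$, write $u(x)=\sum_o u(o)x_o$, and consider the polytope
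\[
\cS=\{x\in[0,1]^{\cO}:u(x)=\lambda\}.
\]
An \emph{offer} is a pair $(L,H)$ of a low bundle and a high bundle with $|H\setminus L|=1$. A face $F$ of the cube \emph{supports} a vector $\tau\in\R^n$ if, for every agent $i$, some offer $(L,H)$ made of vertices of $F$ satisfies
\begin{equation}\label{eq:support}
v_i(B)\ge\tau_i\quad\text{and}\quad v_j^-(B)\le\tau_j\qquad\text{for both }B\in\{L,H\}\text{ and all }j\in[n].
\end{equation}

Let $\vee$ denote the coordinatewise maximum. If $F$ supports $\tau$ and $\tau'$, then it supports $\tau\vee\tau'$: agent $i$ uses her offer for the vector with the larger $i$-th coordinate. This lets us use a classical property of topological semilattices \citep[see][]{taylor1977}.

\begin{lemma}\label{lem:semilattice}
Let $Y\subseteq\R^n$ be nonempty, path-connected and closed under $\vee$. Then every continuous map from the boundary of a ball to $Y$ extends continuously to the ball.
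\end{lemma}
\begin{proof}
Fix $e\in Y$ and $d\ge1$. It suffices to show that the homotopy group $\pi=\pi_d(Y,e)$ is trivial. The map $\vee$ induces a homomorphism $\mu:\pi\times\pi\to\pi$. Put $h(a)=\mu(a,1)=\mu(1,a)$. From $y\vee y=y$ we get $a=\mu(a,a)=h(a)^2$. From $(y\vee e)\vee e=y\vee e$ we get $h(h(a))=h(a)$. Applying the first identity to $h(a)$ now gives $h(a)=h(h(a))^2=h(a)^2$. Hence $h(a)=1$, and so $a=1$.
\end{proof}

\begin{lemma}\label{lem:virtual}
There is a continuous map $\varphi:\cS\to\R^n$ such that, for every $x\in\cS$, each face of the cube containing $x$ supports $\varphi(x)$.
\end{lemma}
\begin{proof}
The hyperplane $u(x)=\lambda$ avoids the vertices of the cube. So the nonempty faces of $\cS$ are the nonempty sets $F\cap\cS$ with $F$ a face of the cube, and $\dim(F\cap\cS)=\dim F-1$. A vector supported by a face is supported by all larger faces. We define $\varphi$ on the faces of $\cS$ in order of dimension. Write $\bv(B)=(v_1(B),\dots,v_n(B))$ and $K+a=K\cup\{a\}$.

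\emph{Vertices.} A vertex of $\cS$ lies on a cube edge from a low bundle $K$ to a high bundle $K+a$. We map it to $\bv(K)$. The offer $(K,K+a)$ satisfies \eqref{eq:support} for every agent.

\emph{Edges.} An edge of $\cS$ lies in a square with vertices $K$, $K+a$, $K+b$ and $K+a+b$, of which the first is low and the last is high. Let $\eta$ be the coordinatewise minimum of $\bv(K+a)$ and $\bv(K+b)$. For every $j$,
\[
v_j^-(K+a),\ v_j^-(K+b)\le v_j(K)\le\eta_j\qquad\text{and}\qquad v_j^-(K+a+b)\le\eta_j.
\]
This gives two facts, which also hold with $a$ and $b$ exchanged.
\begin{itemize}
\item If $K+a$ is low, the square supports all $\tau$ with $\eta\le\tau\le\bv(K+a)$, through the offer $(K+a,K+a+b)$.
\item If $K+a$ is low and $K+b$ is high, the square supports all $\tau$ with $\bv(K)\le\tau\le\eta$, through the offer $(K+a,K+b)$.
\end{itemize}
If $K+a$ and $K+b$ are both high, both ends of the edge are mapped to $\bv(K)$, and we let $\varphi$ be constant on it. If both are low, the ends are mapped to $\bv(K+a)$ and $\bv(K+b)$. If exactly one is low, say $K+a$, they are mapped to $\bv(K)$ and $\bv(K+a)$. In the last two cases we join the two values by two line segments that meet at $\eta$. By the two facts, the square supports this whole path.

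\emph{Higher faces.} For a cube face $F$ that meets $\cS$, let $Z_F$ be the image under $\varphi$ of all vertices and edges of $F\cap\cS$. It is path-connected, because the graph of a polytope is connected. Define
\[
Y_F=\{\tau^1\vee\dots\vee\tau^n:\tau^1,\dots,\tau^n\in Z_F\}\supseteq Z_F.
\]
This set is a continuous image of $(Z_F)^n$, so it is path-connected. It is closed under $\vee$, since the maximum of finitely many vectors in $\R^n$ equals the maximum of at most $n$ of them. Moreover, $F$ supports every vector in $Y_F$, and $Y_{F'}\subseteq Y_F$ whenever $F'\subseteq F$.

We maintain the property $\varphi(F\cap\cS)\subseteq Y_F$. Suppose that $\dim(F\cap\cS)\ge2$ and that all faces of smaller dimension have been handled. Then $\varphi$ maps the relative boundary of $F\cap\cS$ into $Y_F$, and Lemma~\ref{lem:semilattice} extends it to a map $F\cap\cS\to Y_F$.
\end{proof}

We regard $\varphi_i(x)$ as the virtual value of $x$ to agent $i$. Our last tool is a theorem of Borsuk--Ulam type.

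\begin{lemma}[\citealp{volovikov1996}]\label{lem:volovikov}
Let $\Gamma$ be the additive group of a finite field. Suppose that $\Gamma$ acts on an $(r-1)$-connected finite cell complex $X$ with no point fixed by all of $\Gamma$, and acts orthogonally on an $r$-dimensional real vector space $V$ with no nonzero vector fixed by all of $\Gamma$. Then every continuous $\Gamma$-equivariant map $X\to V$ has a zero.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
Let $r=2(n-1)$. If at most $r$ items have positive allocator value, leave them unallocated and take an EF1 allocation of the others \citep{lipton2004}. All levels are then zero, and we are done. So assume that $m>r$ and $u(o_{r+1})>0$. Put $R=\{o_1,\dots,o_{r+1}\}$ and choose $\lambda$, different from the allocator value of every bundle, with
\begin{equation}\label{eq:lambda}
u(\cO\setminus R)<n\lambda<u(\cO\setminus R)+u(o_{r+1}).
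\end{equation}
Take $\varphi$ from Lemma~\ref{lem:virtual}, and extend it to the cube by composing it with the nearest-point projection onto $\cS$.

\emph{Step 1: Fractional bundles with disjoint supports.}
Let $\Gamma$ be the additive group of the field with $n$ elements. Its elements will index the bundles. The nonnegative matrices $y=(y_{go})_{g\in\Gamma,o\in\cO}$ with $\sum_gy_{go}=1$ for all $o$ form a product of $m$ simplices. Let $X$ be the union of its faces of dimension at most $r$. As the $r$-skeleton of a convex polytope, $X$ is $(r-1)$-connected. For each $y\in X$, all but at most $r$ items $o$ have $y_{go}=1$ for some $g$. The group $\Gamma$ acts on $X$ by translating the index $g$, and there is no fixed point because $m>r$.

For $y\in X$, put $z_{go}=\max\{2y_{go}-1,0\}$. For each item, at most one of these numbers is positive. Let
\[
a(y)=\sum_g\sum_{o\notin R}u(o)z_{go},\qquad b(y)=\sum_g\sum_{o\in R}u(o)z_{go}.
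\]
We have $a(y)\le u(\cO\setminus R)$ and $a(y)+b(y)\ge u(\cO)-\sum_{j\le r}u(o_j)$. By \eqref{eq:lambda}, $a(y)<n\lambda<a(y)+b(y)$. Thus $\alpha(y)=(n\lambda-a(y))/b(y)$ lies in $(0,1)$, is continuous, and is $\Gamma$-invariant. Define $x_g\in[0,1]^{\cO}$ by $x_{go}=\alpha(y)z_{go}$ for $o\in R$ and $x_{go}=z_{go}$ for $o\notin R$.

The vectors $x_g$ depend continuously and equivariantly on $y$, have disjoint supports, and satisfy $\sum_gu(x_g)=n\lambda$. All but at most $r+|R|=4n-3$ items have coordinate $1$ in some $x_g$.

\emph{Step 2: Equal allocator values and no virtual envy.}
We use the preference weights of \citet{jojic2021} and \citet{cookson2026}. For $\varepsilon>0$, let $\beta_{ig}(y)$ be proportional to
\[
\max\Bigl\{0,\ \varphi_i(x_g)-\max_{g'}\varphi_i(x_{g'})+\varepsilon\Bigr\},
\]
normalized so that $\sum_g\beta_{ig}=1$ for each agent $i$. Let $W\subseteq\R^\Gamma$ consist of the vectors with coordinate sum zero. The map
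\[
y\longmapsto\Bigl(\bigl(u(x_g)-\lambda\bigr)_{g\in\Gamma},\ \bigl(\textstyle\sum_i\beta_{ig}-1\bigr)_{g\in\Gamma}\Bigr)
\]
is continuous and equivariant. It takes values in $W\oplus W$, which has dimension $r$ and no nonzero fixed vector. By Lemma~\ref{lem:volovikov}, it has a zero. There the matrix $(\beta_{ig})$ is doubly stochastic, so some bijection $\rho:[n]\to\Gamma$ has $\beta_{i\rho(i)}>0$ for all $i$. Hence $\varphi_i(x_{\rho(i)})\ge\varphi_i(x_g)-\varepsilon$ for all $i$ and $g$.

Let $\varepsilon\to0$ along a sequence on which $\rho$ is constant and the zeros converge in the compact set $X$. At the limit, writing $x^i=x_{\rho(i)}$, we have
\[
x^i\in\cS\quad\text{and}\quad\varphi_i(x^i)\ge\varphi_i(x^j)\qquad\text{for all }i,j\in[n].
\]

\emph{Step 3: Rounding.}
The smallest cube face containing $x^i$ supports $\varphi(x^i)$. Let $(L_i,H_i)$ be the offer that it provides for agent $i$. Both bundles lie in the support of $x^i$ and contain every item with coordinate $1$ in $x^i$. So every choice of $A_i\in\{L_i,H_i\}$, $i\in[n]$, is a partial allocation that omits at most $4n-3$ items. Every such choice is also EF1, since \eqref{eq:support} gives
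\[
v_i(A_i)\ge\varphi_i(x^i)\ge\varphi_i(x^j)\ge v_i^-(A_j).
\]

Consider a group $G_p$. Its level is below $\lambda$ if all members take their low bundles, and above $\lambda$ if all take their high bundles. Starting from the low bundles, switch one member at a time, and stop as soon as the level is at least $\lambda$. Let $i$ be the last member switched, and let $H_i\setminus L_i=\{o\}$. Then $O_p\setminus\{o\}$ is contained in what the group held before this switch, so $u^-(O_p)<w_p\lambda\le u(O_p)$. Doing this in every group gives \eqref{eq:window}, and hence CGEQ1.
\end{proof}

\begin{remark}
Theorem~\ref{thm:monotone} does not extend to submodular allocators, even with identical additive agents. Take groups $\{1\}$ and $\{2,3\}$, with $u(S)=\min\{|S|,1\}$ and $v_i(S)=|S|$. The second group has level at most $1/2$, so CGEQ1 forces $|A_1|\le1$. Then EF1 forces $|A_2|,|A_3|\le2$. At most five items can be allocated, however large $m$ is.
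\end{remark}

\section{Conclusion}\label{sec:conclusion}

We enlarged each of the three classes in which \citet{wang2026} established EF1+CGEQ1, and added the case of two groups with different rankings. For all additive instances, CGEQ1 is compatible with EF3. For monotone agents whose number $n$ is a prime power, it is compatible with EF1 once at most $4n-3$ items are set aside.

The main open question is still whether every additive instance has a complete EF1+CGEQ1 allocation. Two intermediate goals are to remove the $k-2$ exceptional agents from Theorem~\ref{thm:additive} and the prime-power assumption from Theorem~\ref{thm:monotone}. Our proof of Theorem~\ref{thm:monotone} gives no efficient algorithm and does not prevent the unallocated items from being valuable, so it would be useful to improve it in either respect.

\end{document}
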